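\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\P{\mathbb{P}}\def\E{\mathbb{E}}\def\I{\mathbf{1}}
\def\e{\epsilon}\def\th{\theta}\def\a{\alpha}\def\k{\kappa}\def\la{\lambda}
\def\s{\sigma}\def\z{\zeta}\def\G{\Gamma}\def\D{\Delta}\def\df{{\rm d}}
\def\cG{\mathcal{G}}\def\cT{\mathcal{T}}\def\cI{\mathcal{I}}\def\cN{\mathcal{N}}
\def\wh{\widehat}\def\wt{\widetilde}

\title{Critical moments of threshold estimators\\ under small heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the drift of an equation with small L\'evy noise is estimated by least squares after the large increments have been discarded. This filter is meant for heavy-tailed noise, yet convergence of moments has been studied only when the noise has moments of every order. We ask how many moments the filter gains. For a drift that is linear in the parameter, noise of tail index $\a$ with a Brownian part, and dense sampling, we find the exact order of every $L^q$ risk. Moments converge up to order $\a+\k$, where $\k$ is determined by the noiseless flow, and no estimator has a risk of smaller order on average over the parameter. For the Ornstein--Uhlenbeck process, $\k=3$ in dimension one and $\k=8/3$ in all higher dimensions, while a threshold proportional to the noise level gains exactly $5/2$. In some smooth bounded models, no estimator has a bounded normalized mean squared error.
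\end{abstract}

\section{Introduction}

Let $Q$ be a symmetric L\'evy process in $\R^d$ with L\'evy measure $\nu$ and Brownian part $W$ of covariance $\Sigma$. Let $X$ solve
\begin{align}
X_t=x+\int_0^t b(X_s,\th_0)\,\df s+\e Q_t,\qquad b(y,\th)=b_0(y)+g(y)\th . \label{model}
\end{align}
Here $g(y)$ is a $d\times p$ matrix, and the unknown $\th_0$ lies in a bounded open convex set $\Theta_0\subset\R^p$ with closure $\Theta$. We observe $X$ at the times $t_k=kh$, $0\le k\le n$, where $h=1/n$, and we let $\e\to0$ and $n\to\infty$. Write $\D_kX=X_{t_k}-X_{t_{k-1}}$. The threshold estimator $\wh\th$ of Shimizu \cite{s17} is any measurable minimizer over $\Theta$ of
\[
\sum_{k=1}^n|\D_kX-b(X_{t_{k-1}},\th)h|^2\,\I_{\{|\D_kX|\le\delta\}} .
\]
For $\delta=\infty$ it is the least squares estimator of Long {\it et al.}\ \cite{lss13}.

The purpose of the filter is to reduce the standard deviation. In one experiment of \cite{s17}, with $3/2$-stable noise, it reduces it from $0.73$ to $0.10$. The theorem of that paper on moments of $\wh u=\e^{-1}(\wh\th-\th_0)$, however, requires $Q$ to have all moments. This suggests a question: {\it if $Q$ has moments only below order $\a$, how many moments of $\wh u$ converge?}

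Later work on small noise, such as Long {\it et al.}\ \cite{lms17} and Kobayashi and Shimizu \cite{ks23}, concerns limit distributions. Moment convergence for jump processes is usually derived from the large deviation inequality of Yoshida \cite{y11}, assuming all moments of the state process; see Ogihara and Yoshida \cite{oy11}, Masuda \cite{m13}, and Inatsugu and Yoshida \cite{iy21}. Under heavy tails, Gushchin {\it et al.}\ \cite{gpr20} and Kulyk and Masuda \cite{km26} obtain limit laws for drift estimators, and Dexheimer and Jeszka \cite{dj26} obtain long-horizon error bounds for truncated ones. We know of no earlier determination of the order at which the moments of a filtered estimator stop converging.

The answer depends on where a jump leaves the process. Take $b(y,\th)=\th y$ with $d=1$. With probability of order $\e^\a\cdot\e^2\cdot\e$, a jump of $X$ of size about one occurs before time $\e^2$ and lands within $\e$ of the origin. The filter deletes that increment, but the remaining path says little about $\th$. This event contributes $\e^{\a+3-q}$ to $\E|\wh u|^q$.

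We prove that events of this kind determine the risk up to constant factors (Theorem \ref{thm:risk}), and that they limit all estimators (Theorem \ref{thm:all}). We compute the critical order for linear and periodic drifts (Theorems \ref{thm:ou} and \ref{thm:trig}). For the experiment of \cite{s17} quoted above, the filter raises it from $3/2$ to exactly $4$ (Theorem \ref{thm:sim}).

Three ideas come from earlier work. Splitting a small heavy-tailed noise into large jumps and a light remainder is standard in exit problems; see Imkeller and Pavlyukevich \cite{ip06}. Bounding the moments of an estimator by negative moments of the smallest eigenvalue of the information matrix is familiar in time series; see Chan and Ing \cite{ci11}. The comparison of a filtered sum with a stochastic integral in Lemma \ref{lem:disc} follows the approach of Mai \cite{mai14} and Gloter {\it et al.}\ \cite{glm18}.

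Section \ref{sec:main} states the results on threshold estimators, Section \ref{sec:all} treats arbitrary estimators, and Section \ref{sec:proof} contains the proofs.

\section{Main results}\label{sec:main}

\subsection{Notation and assumptions}

\begin{itemize}
\item $|\cdot|$ is the Euclidean or Frobenius norm, and $\|Y\|_*=\sup_{t\le1}|Y_t|$. Symmetric matrices are ordered as quadratic forms.
\item The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, do not depend on $n$ or $\e$. We always take $\e$ small.
\item $\phi_s$ is the flow of $\dot y=b(y,\th_0)$, and $G_t(y)=\int_0^tg(\phi_sy)^\top g(\phi_sy)\,\df s$.
\end{itemize}
The conditions on the drift and on the noise are as follows, with $\a>0$.
\begin{description}
\item[A1] $b_0$ and $g$ are Lipschitz continuous.
\item[A2] $G_1(x)$ is positive definite.
\item[A3] $G_{2t}(y)\le CG_t(y)$ for all $y\in\R^d$ and $0<t\le1/2$.
\item[Q1] $\nu(|z|>r)\lesssim r^{-\a}$ for $r\ge1$.
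\item[Q2] Outside some ball, $\nu$ has a density $\asymp|z|^{-d-\a}$. Moreover $\Sigma$ is positive definite, and $\int_{|z|\le1}|z|^\beta\nu(\df z)<\infty$ for some $\beta\in(0,2)$.
\end{description}
Condition Q2 implies Q1. It holds for the sum of a Brownian motion and an independent isotropic $\a$-stable process. We compare three thresholds, each of which retains a part $Q^\circ$ of the noise.
\begin{description}
\item[No filter:] $\delta=\infty$ and $Q^\circ=Q$.
\item[Coarse filter:] $\delta=\z\e$, where the constant $\z>0$ satisfies $\nu(||z|-\z|\le s)=O(s)$ as $s\to0$. Here $Q^\circ$ is $Q$ without its jumps of norm greater than $\z$. The simulations of \cite{s17} use this choice.
\item[Fine filter:] $\delta=\e h^\gamma$ with $0<\gamma<1/2$, and $Q^\circ=W$. We use it only under Q2.
\end{description}

All results on $\wh\th$ are stated under {\it dense sampling}. This means that for each moment order $q$ there is $K<\infty$, depending on $q$ and on the model and filter, such that the assertion holds whenever $n=n(\e)\ge\e^{-K}$. We shall see that $\wh u$ then converges in probability to
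\[
U=G_1(x)^{-1}\int_0^1g(\phi_sx)^\top\df Q^\circ_s .
\]
We say that {\bf M[$q$]} holds if $\E|U|^q<\infty$ and $\E f(\wh u)\to\E f(U)$ for every continuous $f$ with $|f(v)|\lesssim1+|v|^q$.

\subsection{Moments of threshold-type estimators}

The information in a path that jumps to $y$ at time $t$ is measured by
\[
\la(t,y)=\la_{\min}\big(G_t(x)+G_1(y)\big).
\]
Let $\mu(\df y)=(1+|y|)^{-d-\a}\df y$, and let $\bar\mu=\df t\otimes\mu$ on $[0,1]\times\R^d$. Define
\begin{gather*}
\rho_q(\e,\th_0)=\e^q+\e^\a\int\Big(\frac{\e^2}{\e^2+\la}\Big)^{q/2}\df\bar\mu,\\
V(s)=\bar\mu(\la\le s^2),\qquad
\k=\sup\Big\{k\ge0:\int\la^{-k/2}\,\df\bar\mu<\infty\Big\}.
\end{gather*}
Conditions A2 and A3 give $\la(t,y)\gtrsim t^C$, so that $\k\in(0,\infty]$.

\begin{thm}\label{thm:risk}
Assume A1--A3 and Q2, and use the fine filter. For every $q>0$,
\[
\E|\wh\th-\th_0|^q\asymp\rho_q(\e,\th_0).
\]
If $q<\a+\k$, then {\rm M[$q$]} holds. If $q>\a+\k$, then $\limsup_{\e\to0}\E|\wh u|^q=\infty$. If $\k<\infty$ and $V(s)\asymp s^\k$ as $s\to0$, then $\rho_q\asymp\e^{q\wedge(\a+\k)}$ and {\rm M[$\a+\k$]} fails.
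\end{thm}

For the other two thresholds we have the following general bounds.

\begin{prop}\label{prop:basic}
Assume A1, A2 and Q1.
\begin{itemize}
\item[(a)] With no filter, {\rm M[$q$]} holds for $q<\a$. Under Q2, $\E|\wh u|^\a\to\infty$.
\item[(b)] With the coarse filter, {\rm M[$q$]} holds for $q<\a+2$ if $g(x)$ has rank $p$.
\end{itemize}
\end{prop}

\begin{remark}\rm
Both filters satisfy the rate conditions of \cite{s17}, where the limit is written with $Q$ in place of $Q^\circ$. That form needs correcting when $\delta/\e$ stays bounded, since the jumps of $Q$ above the bound are then removed. We do not use the theorems of \cite{s17}.
\end{remark}

\subsection{Examples and remarks}

\subsubsection{Ornstein--Uhlenbeck processes}

\begin{thm}\label{thm:ou}
Let $b(y,\th)=\th y$, where the whole matrix $\th\in\R^{d\times d}$ is unknown. Assume Q2, that $\th_0$ has $d$ distinct complex eigenvalues, and that $x,\th_0x,\dots,\th_0^{d-1}x$ span $\R^d$. For the coarse filter assume also $\nu(|z|\le\z)>0$. Then {\rm M[$q$]} holds if and only if $q<q^*$, where $q^*$ is given by
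\[
\begin{array}{c|ccc}
 &\text{no filter}&\text{coarse filter}&\text{fine filter}\\\hline
d=1&\a&\a+5/2&\a+3\\
d\ge2&\a&\a+5/2&\a+8/3
\end{array}
\]
With the fine filter, $\E|\wh\th-\th_0|^q\asymp\e^{q\wedge q^*}$ for all $q>0$.
\end{thm}

The value $8/3$ comes from jumps towards an invariant subspace of codimension two. The coarse filter gains less because a small jump that it retains, occurring shortly before the large one, has a very high leverage.

\subsubsection{Periodic drift}

\begin{thm}\label{thm:trig}
Let $d=1$ and $D\ge1$, and let $b(\cdot,\th)$ be the trigonometric polynomial of degree at most $D$ with coefficients $\th\in\R^{2D+1}$. Assume Q2 and $b(x,\th_0)\ne0$, and use the fine filter. Put
\[
q^*=\begin{cases}\infty&\text{if $b(\cdot,\th_0)$ has no zero,}\\[1mm]
\a+\dfrac1D+\dfrac2{2D+1}&\text{if it has zeros, all of them simple.}\end{cases}
\]
In both cases {\rm M[$q$]} holds if and only if $q<q^*$, and $\E|\wh\th-\th_0|^q\asymp\e^{q\wedge q^*}$.
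\end{thm}

The gain can therefore be infinite, and it can be arbitrarily small.

\subsubsection{The simulation model of \cite{s17}}

Let $x=(1,1)^\top$, $\th_1>0$ and
\[
b(y,\th)=\Big(\sqrt{\th_1+|y|^2},\ -\frac{\th_2y_2}{\sqrt{1+|y|^2}}\Big)^\top .
\]
The coordinates of $Q$ are independent. The first is a Brownian motion plus a symmetric variance gamma process, and the second is symmetric $3/2$-stable. We estimate $\th_2$ over a compact interval. Its estimator does not involve $\th_1$, so we are in the setting of \eqref{model} with $p=1$. Here Q1 holds with $\a=3/2$, but Q2 fails.

\begin{thm}\label{thm:sim}
For the estimator of $\th_2$ with no filter, {\rm M[$q$]} holds if and only if $q<3/2$. With any coarse filter, it holds if and only if $q<4$.
\end{thm}

\subsubsection{Scope of the results}

Linearity in $\th$ is used throughout. For the coarse filter we determine the critical order only in Theorems \ref{thm:ou} and \ref{thm:sim}.

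We have not optimized the sampling exponent $K$, but for unbounded drifts it must grow with $q$. Let $b(y,\th)=\th y$ with $d=1$, $\th_0\neq0$ and $n\e\ge1$. With probability of order $n^{-1-\a}$, $Q$ has a jump larger than $Cn$ in $(0,h]$ and is otherwise bounded. For large $C$ either filter then rejects every increment, and every point of $\Theta$ is a minimizer. So M[$q$] can hold for all minimizers only if $n\gtrsim\e^{-q/(1+\a)}$.

\section{Could another estimator have more moments?}\label{sec:all}

Under Q2 it could not, even if the whole path is observed and the law of $Q$ is known. Let $\E_\th$ denote expectation when the true value is $\th$.

\begin{thm}\label{thm:all}
Assume A1, A2 and Q2, and let $q>0$. Let $O$ be a sufficiently small ball centred at $\th_0$, and let $O'$ be the concentric ball of half the radius. Uniformly over all measurable functions $\wt\th$ of $(X_t)_{t\le1}$,
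\[
\int_O\E_\th|\wt\th-\th|^q\,\df\th\gtrsim\int_{O'}\rho_q(\e,\th)\,\df\th .
\]
\end{thm}

The hypotheses of Theorems \ref{thm:ou} and \ref{thm:trig} are open conditions on $\th_0$. Fatou's lemma therefore gives the following.

\begin{cor}
In Theorems \ref{thm:ou} and \ref{thm:trig}, let $q^*$ be the critical order for the fine filter. Then
$\inf_{\wt\th}\sup_{\th\in O}\E_\th|\wt\th-\th|^q\gtrsim\e^{q\wedge q^*}$.
\end{cor}

For example, take $D=4$, a drift with simple zeros, and Brownian plus $3/2$-stable noise. The fine filter gives an estimator that is asymptotically normal at rate $\e$. Nevertheless every estimator has a maximal mean squared error $\gtrsim\e^{71/36}$ on $O$, which is of larger order than $\e^2$.

\section{Proofs}\label{sec:proof}

\subsection{Preliminary lemmas}

We assume A1, A2 and Q1 throughout. Put $u=\wh\th-\th_0$, which is bounded. With $g_k=g(X_{t_k})$ and $\I_k=\I_{\{|\D_kX|\le\delta\}}$, define
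\begin{align*}
J_n&=h\sum_{k=1}^ng_{k-1}^\top g_{k-1}\I_k,&
M_n&=\e^{-1}\sum_{k=1}^ng_{k-1}^\top\{\D_kX-b(X_{t_{k-1}},\th_0)h\}\I_k,\\
J&=\int_0^1g(X_s)^\top g(X_s)\,\df s,&
M&=\int_0^1g(X_{s-})^\top\df Q^\circ_s .
\end{align*}
The contrast is quadratic in $\th$, so
\begin{align}
u^\top J_nu\le2\e\,u^\top M_n,\qquad\text{and}\qquad J_nu=\e M_n\ \text{ if }\wh\th\in\Theta_0. \label{normal}
\end{align}
If $\wh\th\notin\Theta_0$, then $|u|\ge c$.

\begin{lemma}\label{lem:disc}
Let $\Omega_\e=\{|J_n-J|+|M_n-M|\le\e^3\}$. For every $m$ there is $K$ such that $\P(\Omega_\e^c)\lesssim\e^m$ whenever $n\ge\e^{-K}$.
\end{lemma}

\begin{proof}
Let $R=n^a$ with $0<a<1/6$, and take $K\ge1/a$, so that $\e^{-1}\le R$. At the cost of an event of probability $O(R^{-\a})$, we may delete from $Q$ its jumps larger than $R$. Then $Q$ is a martingale, $\E\|X\|_*^2\lesssim R^2$, and $\E|X_t-X_s|^2\lesssim R^2|t-s|$.

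Call a quantity {\it negligible} if its $L^1$ norm on $\{\|X\|_*\le R^2\}$ is $O(R^Ch^c)$, with exponents $C,c>0$ that do not depend on $a$. It suffices to show that $J_n-J$ and $M_n-M$ are negligible. Indeed, for small $a$, Markov's inequality then gives $\P(\Omega_\e^c)\lesssim R^{-\a}+R^{-2}+h^{c/2}\e^{-3}$, and we take $K$ large.

By A1 and the It\^o isometry, the following changes are negligible: replacing $\e^{-1}\{\D_kX-b(X_{t_{k-1}},\th_0)h\}$ by $\D_kQ$ in $M_n$, replacing $J$ by its Riemann sum, and replacing $M$ by $\sum g_{k-1}^\top\D_kQ^\circ$. This settles the case of no filter.

For either filter write $\z=\delta/\e$. On $\{\|X\|_*\le R^2\}$ we have $|\e^{-1}\D_kX-\D_kQ|\le w:=CR^3h=o(\sqrt h)$. Hence $\I_k$ differs from $\I_{\{|\D_kQ|\le\z\}}$ only if $||\D_kQ|-\z|\le w$. Since $\P(|Q_h|>\z/2)\lesssim h\z^{-2}$, the difference $J_n-J$ is negligible. The variable $\xi=Q_h\I_{\{|Q_h|\le\z\}}-Q_h^\circ$ is centred by symmetry. For $M_n-M$ it thus remains to show that
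\begin{align}
n\z\,\P(||Q_h|-\z|\le w)\quad\text{and}\quad n\,\E|\xi|^2\quad\text{are negligible.}\label{two}
\end{align}

{\it Fine filter.} Let $Q^d=Q-W$. Splitting its jumps at $r\le1$ gives
\[
\E(|Q^d_h|\wedge r)^2\lesssim h\int(|z|\wedge r)^2\nu(\df z)\lesssim hr^{2-\beta}.
\]
The event $\{|W_h|>\z/4\}$ has probability smaller than any power of $h$, and $|\xi|\le\z+|W_h|$, so we may discard it. Off this event $|\xi|\le|Q_h^d|\wedge2\z$. Hence $n\E|\xi|^2\lesssim\z^{2-\beta}$.

Off the same event, $||Q_h|-\z|\le w$ requires $|Q_h^d|>\z/2$, which has probability $O(h\z^{-2})$. Given $Q_h^d$, it also requires $W_h$ to lie in a spherical shell of width $2w$. This has probability $O(w/\sqrt h)$, because the integrals of a fixed Gaussian density over spheres are uniformly bounded. The first quantity in \eqref{two} is therefore $O(R^3h^{1/2-\gamma})$.

{\it Coarse filter.} Let $Q'$ be $Q$ without its jumps larger than $h^{1/5}$. Then $\E|Q'_h|^4\lesssim h^{7/5}$. Put $s=h^{1/20}$. Let $F$ be the event that $|Q_h'|>s$, or that $[0,h]$ contains two jumps larger than $h^{1/5}$, or that it contains a jump $z$ with $||z|-\z|\le2s$. Then $\P(F)\lesssim h^{21/20}$.

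Off $F$ we have $||Q_h|-\z|>s\ge w$. Also $\xi=0$ off $F$, unless there is a jump larger than $\z$, in which case $|\xi|\le s$. On $F$ we use H\"older's inequality and $|\xi|\le\z+|Q_h^\circ|$, which is bounded in every $L^r$. This gives $\E|\xi|^2\lesssim hs^2+h^{41/40}$, and \eqref{two} follows.
\end{proof}

Gronwall's inequality gives $\sup_{s\le1}|X_s-\phi_sx|\lesssim\e\|Q\|_*$. Hence $J\to G_1(x)$ and $M\to G_1(x)U$ in probability. By Lemma \ref{lem:disc}, the unconstrained minimizer $\th_0+\e J_n^{-1}M_n$ lies in $\Theta_0$ with probability tending to one, and $\wh u\to U$ in probability. So M[$q$] is a question of uniform integrability, and
\begin{align}
\E|u|^r\lesssim\e^r&\ \Longrightarrow\ \text{M[$q$] holds for all }q<r,\label{yes}\\
\P(|u|\ge c)\gtrsim\e^r&\ \Longrightarrow\ \text{M[$q$] fails for all }q\ge r.\label{no}
\end{align}
We always take $m$ larger than the exponent under consideration. Then $\Omega_\e^c$ affects neither upper nor lower bounds.

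Next we condition on the large jumps. Fix $A\ge1$, larger than $\z$ for the coarse filter and larger than the radius in Q2 when Q2 is assumed. Write $Q=L+\Pi$, where $\Pi$ collects the jumps of norm greater than $A$. On $[0,1]$ it has a Poisson number $N$ of jumps $Z_i$, at times $\tau_1<\dots<\tau_N$. Let $\cG$ be the $\s$-field generated by $\Pi$, and $\cT$ the one generated by $N$ and the $\tau_i$. The variable $\Lambda=1+\|L\|_*$ has all moments and is independent of $\cG$.

Let $Y$ solve \eqref{model} with $\Pi$ in place of $Q$, and define the $\cG$-measurable quantities
\begin{gather*}
H=\int_0^1g(Y_s)^\top g(Y_s)\,\df s,\qquad \s=\la_{\min}(H)^{1/2},\\
\G=H+\e^2I,\qquad \ell_s=|g(Y_s)\G^{-1/2}|.
\end{gather*}
Note that $\int_0^1\ell_s^2\,\df s\le p$. Gronwall's inequality and the triangle inequality in $L^2[0,1]$ give
\begin{align}
\|X-Y\|_*\lesssim\e\Lambda,\qquad\big||J^{1/2}v|-|H^{1/2}v|\big|\lesssim\e\Lambda|v|\quad(v\in\R^p).\label{close}
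\end{align}

We shall use Kunita's inequality \cite[Theorem 4.4.23]{a09}. If $L'$ is a L\'evy martingale with bounded jumps, $f$ is predictable and $q\ge2$, then
\[
\E\Big|\int_0^1f\,\df L'\Big|^q\lesssim\E\Big(\int_0^1|f|^2\df s\Big)^{q/2}+\E\int_0^1|f|^q\df s .
\]
The last term can be omitted if $L'$ is continuous.

\begin{lemma}\label{lem:up}
On $\Omega_\e$,
\begin{align}
|J^{1/2}u|+|\G^{1/2}u|\lesssim\e\big(\Lambda+|\G^{-1/2}M|\big).\label{basic}
\end{align}
For the fine filter and $q>0$, and for the coarse filter and $0<q\le2$,
\[
\E\big[|u|^q\I_{\Omega_\e}\,\big|\,\cG\big]\lesssim\e^q(\e+\s)^{-q}.
\]
For the coarse filter and $q>2$, this bound holds with the extra factor $1+\int_0^1\ell_s^q\,\df s$.
\end{lemma}

\begin{proof}
By \eqref{normal}, $|J^{1/2}u|^2\le2\e|\G^{1/2}u||\G^{-1/2}M|+C\e^3$ on $\Omega_\e$. By \eqref{close}, $|\G^{1/2}u|\le|J^{1/2}u|+C\e\Lambda$. Together these give \eqref{basic}.

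For the moment bounds, note that $|\G^{1/2}u|\gtrsim(\e+\s)|u|$ and $|g(X_s)\G^{-1/2}|\le\ell_s+C\Lambda$. Apply Kunita's inequality to $\G^{-1/2}M$ conditionally on $\cG$, and use Jensen's inequality if $q<2$.
\end{proof}

\begin{lemma}\label{lem:low}
For the fine filter there are $C_0\ge1$ and $c>0$ such that, on $\{\s\ge C_0\e\}$,
\[
\P\big(\{|u|\ge c\e/\s\}\cup\Omega_\e^c\,\big|\,\cG\big)\ge1/2 .
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector of $H$ for the eigenvalue $\s^2$. Given $\cG$, the vector $\cN=H^{-1/2}\int_0^1g(Y_s)^\top\df W_s$ is centred Gaussian, with covariance between $\la_{\min}(\Sigma)I$ and $\la_{\max}(\Sigma)I$. So there are $c_1,C_1$, independent of $C_0$, such that
\[
|v^\top\cN|\ge c_1\quad\text{and}\quad|\cN|+\Lambda\le C_1
\]
with conditional probability at least $3/4$. By \eqref{close}, $\E[|H^{-1/2}M-\cN|^2\,|\,\cG]\lesssim C_0^{-2}$. On $\Omega_\e\cap\{\Lambda\le C_1\}$, \eqref{close} also gives
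\[
|H^{-1/2}J_nH^{-1/2}-I|+|H^{-1/2}(M_n-M)|\lesssim C_0^{-1}.
\]
Take $C_0$ large. Then, with conditional probability at least $1/2$, either $\Omega_\e$ fails or
\[
\s|v^\top J_n^{-1}M_n|=|v^\top H^{1/2}J_n^{-1}M_n|\ge c_1/2 .
\]
In the latter case \eqref{normal} gives $|u|\ge c_1\e/(2\s)$ if $\wh\th\in\Theta_0$. Otherwise $|u|\ge c\ge c\e/\s$.
\end{proof}

It remains to study the law of $\s$. Put $B_t=\{\e\sum_{\tau_i\le t}|Z_i|>c_0\}$. On $B_1$ some jump exceeds $c_0/(N\e)$, so
\begin{align}
\P(B_1\,|\,\cT)\lesssim N^{1+\a}\e^\a.\label{B}
\end{align}
Off $B_t$ we have $\sup_{s\le t}|Y_s-\phi_sx|\le Cc_0$. We fix $c_0$ so small that
\begin{align}
\s\ge c\quad\text{and}\quad\sup_s\ell_s\le C\quad\text{off }B_1.\label{good}
\end{align}
Under A3 the matrix $G_{1/2}(x)$ is positive definite, and we also arrange that $\s\ge c$ off $B_{1/2}$. The next lemma shows that several large jumps do no more harm than one.

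\begin{lemma}\label{lem:many}
Assume A3 and Q2. For $q>0$, on $\{N\ge1\}$,
\[
\E\big[(\e+\s)^{-q}\I_{B_{1/2}}\,\big|\,\cT\big]\lesssim N^C\e^\a\int\big(\e^2+\la(\tau_1,y)\big)^{-q/2}\mu(\df y).
\]
\end{lemma}

\begin{proof}
The jump times cut $[1/2,1]$ into at most $N+1$ intervals. Let $S$ be the left end of a longest one. It is $\cT$-measurable. On $B_{1/2}$ we have $\tau_1\le S$, and so $H\ge G_{\tau_1}(x)+G_{1/(4N)}(Y_S)$. Iterating A3, we get
\[
\s^2\gtrsim N^{-C}\la(\tau_1,Y_S).
\]

Let $E_i$ be the part of $B_{1/2}$ on which $Z_i$ is the largest jump up to time $S$. On $E_i$ we have $N\e|Z_i|\ge c_0$, and Gronwall's inequality gives $1+|Y_S|\lesssim N\e|Z_i|$. At the points concerned, the density of $Z_i$ is therefore at most $C(N\e)^{d+\a}(1+|Y_S|)^{-d-\a}$.

Now fix the other jumps. The map $Z_i\mapsto Y_S$ is composed of multiplication by $\e$, translations, and flow maps of total duration at most one. It is a bijection whose inverse has Lipschitz constant at most $C/\e$. By a change of variables,
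\[
\P(Y_S\in\df y,\ E_i\,|\,\cT)\lesssim N^{d+\a}\e^\a\mu(\df y).
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:one}
Assume Q2, and let $0<c_2<\la_{\min}(G_1(x))$. On the set $\{\la\le c_2\}$,
\[
\P(N=1,\ \tau_1\in\df t,\ Y_{\tau_1}\in\df y)\gtrsim\e^\a\bar\mu(\df t,\df y),
\]
uniformly for true values near $\th_0$. On $\{N=1\}$ we have $\s^2\le\la(\tau_1,Y_{\tau_1})$. If in addition A3 holds and $\tau_1\le1/2$, then $\s^2\gtrsim\la(\tau_1,Y_{\tau_1})$.
\end{lemma}

\begin{proof}
We have $\la(t,\phi_tx)\ge\la_{\min}(G_1(x))$. By continuity, $|y-\phi_tx|\ge c$ on $\{\la\le c_2\}$, and this persists for nearby parameters. The jump $(y-\phi_tx)/\e$ thus lies in the region where Q2 gives a density, which proves the first claim. The others follow from $H=G_{\tau_1}(x)+G_{1-\tau_1}(Y_{\tau_1})$.
\end{proof}

The last lemma serves to compute $\la$ in the examples.

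\begin{lemma}\label{lem:ode}
Let $f$ range over the solutions of a fixed homogeneous linear differential equation of order $r$ with constant coefficients. Uniformly in $f$, in $a\in\R$ and in $l$ from a bounded interval,
\[
\int_0^1|f(a+ls)|^2\df s\asymp\sup_{0\le s\le1}|f(a+ls)|^2\asymp\sum_{i=0}^{r-1}l^{2i}|f^{(i)}(a)|^2 .
\]
\end{lemma}

\begin{proof}
The function $s\mapsto f(a+ls)$ solves a monic equation of order $r$ whose coefficients are polynomials in $l$. For every $l$, including $l=0$, the three expressions are squared norms of the initial data of that equation. These norms depend continuously on $l$, and compactness gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}

{\it Upper bound.} By Lemma \ref{lem:up}, $\E|u|^q\lesssim\e^m+\e^q\E(\e+\s)^{-q}$. The complement of $B_{1/2}$ contributes $O(\e^q)$. On $B_{1/2}$ we apply Lemma \ref{lem:many}. Given $N$, the density of $\tau_1$ is at most $N$, and $N$ has all moments. Hence $\E|u|^q\lesssim\rho_q$.

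{\it Lower bound.} By A3 we can choose $0<c_2<\la_{\min}(G_{1/4}(x))$. Then $t\le1/4$ on $\{\la\le c_2\}$. By Lemma \ref{lem:one} there is $C_2>1$ such that $\s\ge C_0\e$ whenever $N=1$ and $C_2\e^2\le\la(\tau_1,Y_{\tau_1})\le c_2$. Applying Lemma \ref{lem:low} on this event and on $\{N=0\}$, we obtain
\begin{align}
\E|u|^q\gtrsim\e^q+\e^\a\int_{\{C_2\e^2\le\la\le c_2\}}(\e^2/\la)^{q/2}\,\df\bar\mu.\label{lower}
\end{align}
The region $\{\la>c_2\}$ contributes only $O(\e^{\a+q})$ to $\rho_q$.

To recover the region $\{\la<C_2\e^2\}$, fix $y$. The function $t\mapsto\la(t,y)$ is continuous and nondecreasing, and $\la(2t,y)\le C\la(t,y)$ by A3. So the section of this region at $y$ is either empty or an interval $[0,t_y)$ with $t_y\le1/4$. In the second case $C_2\e^2\le\la\le CC_2\e^2$ on $[t_y,2t_y]$. Integration in $y$ gives
\begin{align}
V(\e)\le\bar\mu(\la<C_2\e^2)\le\bar\mu(C_2\e^2\le\la\le CC_2\e^2).\label{shell}
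\end{align}
The right side of \eqref{lower} is therefore $\gtrsim\rho_q$.

{\it Critical order.} Let $0<k<\k$ and $r=\a+k$. Then $\rho_r\le\e^r+\e^{\a+k}\int\la^{-k/2}\df\bar\mu\lesssim\e^r$, and \eqref{yes} gives M[$q$] for all $q<\a+\k$. Conversely, suppose that $\E|\wh u|^q$ stays bounded. Since $\rho_q\gtrsim\e^\a V(\e)$, we get $V(s)\lesssim s^{q-\a}$ for small $s$. This implies $\k\ge q-\a$.

Finally suppose that $V(s)\asymp s^\k$. The integral in $\rho_q$ is comparable to $\sum_{i\ge0}2^{-iq}V(2^i\e)$. This sum is $\asymp\e^\k$ for $q>\k$, and it is $O(\e^q|\log\e|)$ for $q\le\k$. Hence $\rho_q\asymp\e^{q\wedge(\a+\k)}$. Lemmas \ref{lem:low} and \ref{lem:one}, applied on the last set in \eqref{shell}, give $\P(|u|\ge c)\gtrsim\e^{\a+\k}$. By \eqref{no}, M[$\a+\k$] fails. \qed

\subsection{Proof of Proposition \ref{prop:basic}}

(a) Let $0<r<\a$. By \eqref{B}, the event $B_1$ contributes $O(\e^\a)$ to $\E|u|^r$. On $\Omega_\e\setminus B_1$, \eqref{basic} and \eqref{good} give
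\[
|\wh u|\lesssim\Lambda+\Big|\int_0^1g(X_{s-})^\top\df L_s\Big|+\Lambda\sum_{i\le N}|Z_i| .
\]
On this event the right side has a bounded moment of order $r$. So \eqref{yes} applies.

Under Q2, the L\'evy measure of the infinitely divisible vector $U$ has an infinite moment of order $\a$ outside the unit ball. This is equivalent to $\E|U|^\a=\infty$ \cite[Theorem 25.3]{sato}. Fatou's lemma gives $\E|\wh u|^\a\to\infty$.

(b) Let $0<k<2$ and $r=\a+k$. By Lemma \ref{lem:up} and \eqref{good}, the complement of $B_1$ contributes $O(\e^r)$ to $\E|u|^r$. On $B_1$ we use $|u|^r\lesssim|u|^k$ and $\s^2\ge\la_{\min}(G_{\tau_1}(x))\gtrsim\tau_1$. By Lemma \ref{lem:up} and \eqref{B}, the contribution of $B_1$ is at most
\[
C\e^{k+\a}\,\E\big[N^{1+\a}\tau_1^{-k/2};N\ge1\big]\lesssim\e^r .
\]
Again \eqref{yes} applies. \qed

\subsection{Proof of Theorem \ref{thm:ou}}

Here $G_t(y)$ is the quadratic form $\th\mapsto\int_0^t|\th e^{s\th_0}y|^2\df s$. The spanning condition gives A2. The Cayley--Hamilton theorem and Lemma \ref{lem:ode} give A3. The first column of the table is Proposition \ref{prop:basic}(a).

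\medskip
{\it Fine filter.} Let $\omega_1,\dots,\omega_d$ be the eigenvalues of $\th_0$. By the spanning condition we can choose eigenvectors $e_j$ with $x=\sum e_j$. Write $y=\sum y_je_j$, and let $r_1\le\dots\le r_d$ be the ordered values of the $|y_j|$. We claim that
\begin{align}
\la(t,y)\asymp\min_{1\le i\le d}\big(t^{2i-1}+r_i^2\big).\label{lamou}
\end{align}

The form acts separately on each row $v^\top$ of $\th$, and its smallest eigenvalue is unchanged if we allow $v\in\mathbb C^d$. Put $a_j=v^\top e_j$, so that $v^\top e^{s\th_0}y=\sum a_jy_je^{s\omega_j}$. By Lemma \ref{lem:ode} and the linear independence of the exponentials,
\[
\la(t,y)\asymp\min_{|a|=1}\Big\{\sum_{l=0}^{d-1}t^{2l+1}\Big|\sum_ja_j\omega_j^l\Big|^2+\sum_j|a_jy_j|^2\Big\}.
\]
Relabel so that $|y_j|=r_j$. For the upper bound in \eqref{lamou}, take $a$ supported on $\{1,\dots,i\}$ with $\sum a_j\omega_j^l=0$ for $l<i-1$. For the lower bound, fix a small $\eta>0$, and let $i$ be the largest index with $|a_i|\ge\eta$. The second sum is at least $\eta^2r_i^2$. The Vandermonde matrix of $\omega_1,\dots,\omega_i$ is invertible, so $\max_{l<i}|\sum_ja_j\omega_j^l|\ge c-C\eta\ge c/2$. The first sum is therefore $\gtrsim t^{2i-1}$. This proves \eqref{lamou}.

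Call an index set $\cI$ {\it closed} if the corresponding set of eigenvalues is invariant under conjugation. The equations $y_i=0$, $i\in\cI$, then define a real subspace of codimension $|\cI|$. Consequently
\[
\mu(|y_i|\le s\text{ for all }i\in\cI)\asymp s^{|\cI|}\qquad(s\le1).
\]
For real $y$ the set $\{i:|y_i|\le s\}$ is closed, so $\mu(r_i\le s)\lesssim s^i$.

From now on let $j=d\wedge2$, and fix a closed set $\cI$ of size $j$. One always exists. By \eqref{lamou},
\[
s^{j+2/(2j-1)}\lesssim V(s)\lesssim\sum_{i=1}^ds^{i+2/(2i-1)}.
\]
The exponent equals $3$ for $i=1$ and $8/3$ for $i=2$, and it exceeds $3$ for $i\ge3$. So $V(s)\asymp s^3$ if $d=1$, and $V(s)\asymp s^{8/3}$ if $d\ge2$. Theorem \ref{thm:risk} gives the last column.

\medskip
{\it Coarse filter, convergence.} Let $2<k<5/2$. By \eqref{yes} it suffices to prove $\E|u|^{\a+k}\lesssim\e^{\a+k}$. Let $l_0,\dots,l_N$ be the lengths of the intervals into which the $\tau_i$ cut $[0,1]$. By Lemma \ref{lem:ode} and $\int_0^1\ell_s^2\df s\le p$,
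\begin{align}
\ell_s^2\lesssim1/l_i\quad\text{on the $i$th interval.}\label{lev}
\end{align}
Thus $1+\int_0^1\ell_s^k\df s\lesssim T:=\sum_il_i^{1-k/2}$, and $T$ is $\cT$-measurable. A spacing of $N$ uniform points on $[0,1]$ has density at most $N$. For $N\ge1$ it follows that $\E[T|N]\lesssim N^2$, and that $\E[T|N,\tau_1]\lesssim N^2\tau_1^{1-k/2}$ on $\{\tau_1\le1/2\}$.

Apply Lemma \ref{lem:up} with exponent $\a+k$ off $B_1$ and with exponent $k$ on $B_1$. Then use \eqref{B} and Lemma \ref{lem:many}:
\begin{align}
\E|u|^{\a+k}&\lesssim\e^{\a+k}+\e^k\E[T\I_{B_1}]+\e^k\E\big[T(\e+\s)^{-k}\I_{B_{1/2}}\big]\label{three}\\
&\lesssim\e^{\a+k}\Big(1+\int t^{1-k/2}\la^{-k/2}\,\df\bar\mu\Big).\notag
\end{align}
Since $\mu(r_i\le s)\lesssim s^i$, the integral $\int(t^{2i-1}+r_i^2)^{-k/2}\df\mu$ is $O(t^{(i-1/2)(i-k)})$ for $i=1,2$, and it is bounded for $i\ge3$. By \eqref{lamou}, the integral in the last display is at most
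\[
C\int_0^1\big(t^{3/2-k}+t^{4-2k}+t^{1-k/2}\big)\,\df t ,
\]
which is finite because $k<5/2$.

\medskip
{\it Coarse filter, divergence.} Choose $a>0$ with $\nu(a<|z|\le\z)>0$, and let $\Pi'$ collect the jumps of $Q$ in this range. Put $\Delta=\e^{1/j}$, and let $\eta\in(0,1]$. Let $E$ be the event on which
\begin{itemize}
\item $N=1$ and $\tau:=\tau_1\in[\Delta,2\Delta]$;
\item $y=Y_\tau$ satisfies $|y|\le1$, and $|y_i|\le\eta\Delta^{j-1/2}$ for $i\in\cI$;
\item $\Pi'$ has exactly one jump in $[0,1]$, at a time $s'\le\Delta/4$.
\end{itemize}
Such points $y$ stay away from $\phi_\tau x$. Hence Q2 gives
\[
\P(E)\ge c_\eta\,\e^\a\Delta^{2+j(j-1/2)}=c_\eta\,\e^{\a+5/2}\qquad(j=1,2).
\]
The constants below do not depend on $\eta$.

Choose a real vector $v$ with $v^\top e_i=0$ for $i\notin\cI$. If $j=1$, require $v^\top x=1$ and put $\psi(s)=1$. If $j=2$, require $v^\top x=-\tau/2$ and $v^\top\th_0x=1$, and put $\psi(s)=s-\tau/2$. The eigenvalues are distinct, so $v$ exists and $|v|\lesssim1$. By \eqref{close}, on $E$,
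\begin{align}
v^\top X_s=\begin{cases}\psi(s)+O(\Lambda\Delta^j),&s<\tau,\\ O(\eta\Delta^{j-1/2}+\Lambda\Delta^j),&s\ge\tau.\end{cases}\label{vx}
\end{align}

Condition on $(\Pi,\Pi')$. The process $L-\Pi'$ and the martingale $L'=Q^\circ-\Pi'$ are independent of this pair. By the It\^o isometry and Chebyshev's inequality, the bounds
\[
\Lambda\le C,\quad\Big|\int_0^1v^\top X_{s-}\,\df L'_s\Big|\le C\Delta^{j-1/2},\quad\Big|\G^{-1/2}\int_0^1g(X_{s-})^\top\df L'_s\Big|\le C
\]
hold together on $E$ with conditional probability at least $1/2$. Suppose that they hold, that $\Omega_\e$ occurs, and that $\wh\th\in\Theta_0$. Multiplying the matrix equation in \eqref{normal} by $v$ gives
\begin{align}
\int_0^1uX_s\,(v^\top X_s)\,\df s=\e\int_0^1v^\top X_{s-}\,\df Q_s^\circ+O(\e^3).\label{test}
\end{align}
Since $|\psi(s')|\ge\Delta^{j-1}/4$, the jump at $s'$ dominates the right side. That side therefore has norm at least $c\e\Delta^{j-1}=c\Delta^{2j-1}$.

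On $[0,\tau)$ we have $X_s=x+O(\Delta)$, and $\int_0^\tau\psi\,\df s=0$ if $j=2$. By \eqref{vx}, this interval contributes $O(|u|\Delta^{2j-1})$ to the left side of \eqref{test}.

By \eqref{lev}, $\ell_{s'}\lesssim\Delta^{-1/2}$, and so $|\G^{-1/2}M|\lesssim\Delta^{-1/2}$. Then \eqref{basic} gives
\[
\Big(\int_0^1|uX_s|^2\df s\Big)^{1/2}=|J^{1/2}u|\lesssim\Delta^{j-1/2}.
\]
By \eqref{vx} and the Cauchy--Schwarz inequality, the interval $[\tau,1]$ contributes $O((\eta+\Delta^{1/2})\Delta^{2j-1})$.

Altogether $c\le C(|u|+\eta+\Delta^{1/2})$. For a small fixed $\eta$, this bounds $|u|$ below by a positive constant. Such a bound also holds if $\wh\th\notin\Theta_0$. Hence $\P(|u|\ge c)\gtrsim\e^{\a+5/2}$, and \eqref{no} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:trig}}

Write $b=b(\cdot,\th_0)$, and let $f=b(\cdot,v)$ for $v\in\R^{2D+1}$. Since $b'$ is bounded, $|b(\phi_sy)|\asymp|b(y)|$ for $0\le s\le1$. Changing variables along the orbit and applying Lemma \ref{lem:ode}, we find
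\[
v^\top G_t(y)v\asymp t\sum_{i=0}^{2D}\big(t|b(y)|\big)^{2i}f^{(i)}(y)^2 .
\]
This gives A2 and A3. It also shows that $\la$ is bounded below wherever $|b(y)|$ is. If $b$ has no zero, then $\k=\infty$ and $\rho_q\asymp\e^q$.

Now suppose that $b$ has zeros, and let $r=|b(y)|\le|b(x)|/2$. Then $y$ stays away from $x$ modulo $2\pi$. We claim that
\[
\la(t,y)\asymp\min_{i,j\ge0,\ i+j=2D}\big(t^{2i+1}+r^{2j}\big).
\]
For the upper bound, take $f\ne0$ vanishing to order at least $i$ at $x$ and at least $j$ at $y$. These are only $2D$ linear conditions.

For the lower bound, let $|v|=1$. Let $i$ and $j$ be the first indices with $|f^{(i)}(x)|\ge\eta$ and $|f^{(j)}(y)|\ge\eta$. A nonzero $f$ has at most $2D$ zeros per period, counted with multiplicity. By compactness, for a sufficiently small fixed $\eta$ these indices exist and satisfy $i+j\le2D$. The quadratic form is then $\gtrsim t^{2i+1}+r^{2j}\ge t^{2(2D-j)+1}+r^{2j}$. This proves the claim.

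The zeros of $b$ are simple, so $\mu(|b|\le r)\asymp r$ for small $r$. Consequently
\[
V(s)\asymp\sum_{j=1}^{2D}s^{\frac1j+\frac1{2D+1/2-j}} .
\]
The exponent is convex in $j$ and symmetric about $D+1/4$. Among the integers it is smallest at $j=D$, where it equals $1/D+2/(2D+1)$. Apply Theorem \ref{thm:risk}. \qed

\subsection{Proof of Theorem \ref{thm:sim}}

Here $\a=3/2$ and $g=(0,\bar g)^\top$, with $\bar g(y)=-y_2/\sqrt{1+|y|^2}$. With no filter, $U$ is a nondegenerate $3/2$-stable variable. So Proposition \ref{prop:basic}(a) settles that case.

Consider the coarse filter. The function $\log|\bar g|$ has a bounded derivative along the flow and is Lipschitz in $y_1$. Hence A3 and \eqref{lev} hold. With $S$ as in Lemma \ref{lem:many}, we also have $\s^2\gtrsim\tau_1+\bar g(Y_S)^2/N$ on $B_{1/2}$. The measure $\nu$ is carried by the axes, so that lemma needs a substitute.

Enlarge $\cT$ by the axis of each $Z_i$ and by the sizes of the horizontal jumps. These sizes have all moments. Outside an event of probability $O(\e^m)$, which we discard, their moduli sum to at most $c_0/(2\e)$. Then \eqref{B} still holds.

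Say that a random variable $\xi$ has {\it type} $(\Xi,\eta)$ if $\P(|\xi|\le r\,|\,\cT)\le\Xi\e^\a r$ for $\e\le r\le\eta$. The initial value $\bar g(x)$ has type $(1,1/2)$. The motion between vertical jumps changes $\Xi$ and $\eta$ by bounded factors. So does passing from $\bar g$ to $w=y_2/\sqrt{1+y_1^2}$ or back, because $|\bar g|=|w|/\sqrt{1+w^2}$.

A vertical jump replaces $w$ by $w+\e Z/a$, where $a\ge1$ and $Z$ is independent of $(w,a)$ with density $\lesssim|z|^{-1-\a}$. If $w$ has type $(\Xi,\eta)$ and $\e\le r\le\eta/2$, then
\begin{align*}
\P(|w+\e Z/a|\le r\,|\,\cT)&\le2\Xi\e^\a r+C\e^\a r\,\E\big[|w|^{-1-\a}\I_{\{|w|>2r\}}\,\big|\,\cT\big]\\
&\le C(\Xi+\eta^{-1-\a})\,\e^\a r .
\end{align*}
By induction, $\bar g(Y_S)$ has type $(C^N,C^{-N})$ for $N\ge1$. Together with \eqref{B}, this gives
\[
\P\big(|\bar g(Y_S)|\le r,\ B_{1/2}\,\big|\,\cT\big)\le C^N\e^\a r\qquad\text{for all }r\ge\e .
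\]
Let $2<k<5/2$. A dyadic decomposition starting at $r=\e+\sqrt{\tau_1}$ yields
\[
\E\big[(\e+\s)^{-k}\I_{B_{1/2}}\,\big|\,\cT\big]\le C^N\e^\a\tau_1^{(1-k)/2}.
\]
Insert this into \eqref{three}. Since $N$ has all exponential moments and $\int_0^1t^{3/2-k}\df t<\infty$, we get $\E|u|^{\a+k}\lesssim\e^{\a+k}$. So M[$q$] holds for $q<4$.

For the converse, consider the following event. The only jump of $\Pi$ is vertical, occurs in $[\e,2\e]$, and brings the second coordinate of $Y$ within $\sqrt\e$ of zero. In addition, the stable coordinate of $Q$ has exactly one jump with modulus in $(\z/2,\z]$, and it occurs before time $\e$.

This event has probability $\gtrsim\e^{\a+5/2}=\e^4$, and $H\lesssim\e$ on it. Condition on these two jumps. By \eqref{close} and the It\^o isometry, the following holds with probability at least $1/2$: $J\lesssim\e$, the retained jump contributes at least $c$ to $M$ in modulus, and the rest of $M$ is $O(\sqrt\e)$. On $\Omega_\e$, \eqref{normal} then gives $|u|\ge c$. By \eqref{no}, M[$4$] fails. \qed

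\subsection{Proof of Theorem \ref{thm:all}}

Since $\Sigma$ is invertible and A1 holds, Girsanov's theorem \cite[Theorem III.5.34]{js03} shows that the laws of the path are equivalent. The density $p_\th$ with respect to the law under $\th_0$ is given by
\[
\log p_\th=\e^{-1}(\th-\th_0)^\top\int_0^1g(X_s)^\top\Sigma^{-1}\df W_s-\frac1{2\e^2}(\th-\th_0)^\top\wt J(\th-\th_0),
\]
where $\wt J=\int_0^1g(X_s)^\top\Sigma^{-1}g(X_s)\,\df s\le CJ$.

Let $r_0$ be the radius of $O'$, and put $r=r_0\wedge\e\la_{\min}(J)^{-1/2}$. Choose measurably an eigenvector $w$ of $J$, of length $r$, for the smallest eigenvalue. It is a function of the path alone. We have
\[
p_{\th+w}\,p_{\th-w}=p_\th^2\exp(-\e^{-2}w^\top\wt Jw)\ge c^2p_\th^2 .
\]
So $p_{\th'}\ge cp_\th$ for one of the points $\th'=\th\pm w$. The estimator is at distance at least $r/2$ from $\th$ or from $\th'$. Therefore
\[
r^qp_\th\lesssim\sum_{i=-1}^1|\wt\th-\th-iw|^q\,p_{\th+iw}.
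\]
Integrate over $\th\in O'$ with the path fixed, and then over the path. This gives
\[
\int_{O'}\E_\th r^q\,\df\th\lesssim\int_O\E_\th|\wt\th-\th|^q\,\df\th .
\]
By \eqref{close}, $r\gtrsim\e/(\e+\s)$ on $\{\Lambda\le C\}$. This event is independent of $\cG$, and it has positive probability for large $C$. Using $\{N=0\}$ and Lemma \ref{lem:one}, we obtain, uniformly in $\th\in O'$,
\[
\E_\th r^q\gtrsim\e^q+\e^\a\int_{\{\la\le c_2\}}\Big(\frac{\e^2}{\e^2+\la}\Big)^{q/2}\df\bar\mu\gtrsim\rho_q(\e,\th),
\]
where $\la$ is computed at $\th$. \qed

\begin{thebibliography}{99}
\bibitem{a09} Applebaum, D. (2009). {\it L\'evy Processes and Stochastic Calculus}, 2nd ed. Cambridge University Press.
\bibitem{ci11} Chan, N. H. and Ing, C.-K. (2011). Uniform moment bounds of Fisher's information with applications to time series. {\it Ann. Statist.} {\bf 39}.
\bibitem{dj26} Dexheimer, N. and Jeszka, N. (2026). Sparse estimation for high-dimensional L\'evy-driven Ornstein--Uhlenbeck processes from discrete observations. arXiv:2603.06176.
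\bibitem{glm18} Gloter, A., Loukianova, D. and Mai, H. (2018). Jump filtering and efficient drift estimation for L\'evy-driven SDEs. {\it Ann. Statist.} {\bf 46}.
\bibitem{gpr20} Gushchin, A., Pavlyukevich, I. and Ritsch, M. (2019). Drift estimation for a L\'evy-driven Ornstein--Uhlenbeck process with heavy tails. arXiv:1911.11202.
\bibitem{ip06} Imkeller, P. and Pavlyukevich, I. (2006). First exit times of SDEs driven by stable L\'evy processes. {\it Stochastic Process. Appl.} {\bf 116}.
\bibitem{iy21} Inatsugu, H. and Yoshida, N. (2018). Global jump filters and quasi likelihood analysis for volatility. arXiv:1806.10706.
\bibitem{js03} Jacod, J. and Shiryaev, A. N. (2003). {\it Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem{ks23} Kobayashi, M. and Shimizu, Y. (2022). Threshold estimation for jump-diffusions under small noise asymptotics. arXiv:2207.09852.
\bibitem{km26} Kulyk, O. M. and Masuda, H. (2026). LAD estimation of locally stable SDE. arXiv:2603.28564.
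\bibitem{lms17} Long, H., Ma, C. and Shimizu, Y. (2017). Least squares estimators for stochastic differential equations driven by small L\'evy noises. {\it Stochastic Process. Appl.} {\bf 127}.
\bibitem{lss13} Long, H., Shimizu, Y. and Sun, W. (2013). Least squares estimators for discretely observed stochastic processes driven by small L\'evy noises. {\it J. Multivariate Anal.} {\bf 116}.
\bibitem{mai14} Mai, H. (2014). Efficient maximum likelihood estimation for L\'evy-driven Ornstein--Uhlenbeck processes. {\it Bernoulli} {\bf 20}.
\bibitem{m13} Masuda, H. (2013). Convergence of Gaussian quasi-likelihood random fields for ergodic L\'evy driven SDE observed at high frequency. {\it Ann. Statist.} {\bf 41}.
\bibitem{oy11} Ogihara, T. and Yoshida, N. (2011). Quasi-likelihood analysis for the stochastic differential equation with jumps. {\it Stat. Inference Stoch. Process.} {\bf 14}.
\bibitem{sato} Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
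\bibitem{s17} Shimizu, Y. (2017). Threshold estimation for stochastic processes with small noise. {\it Scand. J. Statist.} {\bf 44}. arXiv:1502.07409.
\bibitem{y11} Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. {\it Ann. Inst. Statist. Math.} {\bf 63}.
\end{thebibliography}

\end{document}
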